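\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\kkk}{\mathbf{K}}
\newcommand{\kt}{\mathbf{K3}}
\newcommand{\ktt}{\mathbf{KT3}}
\newcommand{\kft}{\mathbf{K4.3}}
\newcommand{\sft}{\mathbf{S4.3}}
\newcommand{\sfive}{\mathbf{S5}}
\newcommand{\diff}{\mathbf{Diff}}
\newcommand{\pskf}{\mathbf{K4}^-}
\newcommand{\Dh}{\Diamond_0}
\newcommand{\Dv}{\Diamond_1}
\newcommand{\Bh}{\Box_0}
\newcommand{\Bv}{\Box_1}
\newcommand{\F}{\mathfrak F}
\newcommand{\G}{\mathfrak G}
\newcommand{\HH}{\mathfrak H}
\newcommand{\hh}{\mathsf h}
\newcommand{\vv}{\mathsf v}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\cp}{\mathsf{copy}}
\newcommand{\lc}{\textit{lcom}}
\newcommand{\pr}[1]{\langle #1\rangle}

\begin{document}

\title{Weak Connectedness without Transitivity:\\
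Decidable in One Dimension, Undecidable in Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The products of the linear modal logics $\kft$ and $\sft$ with $\kkk$ and $\sfive$ are decidable. We ask what happens when transitivity is dropped. Let $\kt$ be the logic of all weakly connected frames, and $\ktt$ that of the reflexive ones. We show that both have the finite model property and are \textsc{coNExpTime}-complete. However, every logic between the commutator $[\kt,\kkk]$ and the product $\ktt\times\sfive$ is undecidable, and so is the one-variable fragment of first-order $\kt$, with or without the Barcan formula. For a Kripke complete logic $L$, the product $\kt\times L$ is decidable if and only if $L$ is decidable and its frames have bounded branching. We also show that adding any one of the three interaction axioms of commutators to the decidable fusion of $\kt$ and $\sfive$ makes it undecidable.
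\end{abstract}

\section{Introduction}\label{intro}

A frame $(W,R)$ is \emph{weakly connected} if
\[
\forall x,y,z\,\bigl(xRy\land xRz\to(y=z\lor yRz\lor zRy)\bigr).
\]
In modal logic this condition usually comes together with transitivity. The two define the logic $\kft$ of linear orders and, with reflexivity, the logic $\sft$. Both are \textsc{coNP}-complete. Leaving out transitivity gives the logic $\kt$ of all weakly connected frames and the logic $\ktt$ of the reflexive ones.

Kurucz \cite{Kurucz17} considered $\kt$ as a component of bimodal logics. The \emph{commutator} $[L_0,L_1]$ of unimodal logics $L_0$ and $L_1$ is obtained from their fusion $L_0\oplus L_1$ by adding
\begin{equation}\label{commut}
\Bv\Bh p\to\Bh\Bv p,\qquad \Bh\Bv p\to\Bv\Bh p,\qquad \Dh\Bv p\to\Bv\Dh p.
\end{equation}
It is contained in the \emph{product} $L_0\times L_1$ (see Section~\ref{defs}). Kurucz showed, by a single argument, that neither $[\kft,\kkk]$ nor $[\kt,\kkk]$ has the finite model property (fmp), and that the same holds for the products. So transitivity plays no part in the failure of the fmp. The product $\kft\times\kkk$ is nevertheless decidable. Here we ask whether transitivity is equally dispensable for decidability. The relevant earlier results are the following.

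(I) Products of the standard logics with $\kkk$ or $\sfive$ are decidable. For $\kkk$, $\mathbf T$, $\mathbf{K4}$, $\mathbf{S4}$ and $\sfive$ see \cite{GS98,gkwz03}, and for $\kft$ and $\sft$ see \cite{Reynolds97,gkwz03}. Products with $\sfive$ are notational variants of one-variable first-order modal logics with constant domains.

(II) The main undecidability theorems for two-dimensional logics need more from the second dimension. In \cite{gkwz05} both components are transitive and have frames of unbounded depth. In \cite{hk15} a linear component is combined with the logic $\diff$ of inequality, which can count. In \cite{hkk} the language has a diagonal constant. Similarly, fusions of Kripke complete one-variable first-order modal logics can lose decidability when equality is present, but not when it is absent \cite{ksw}.

(III) The unimodal logic of a universal first-order frame condition is decidable if the condition is Horn \cite{mok} or implies transitivity \cite{mo}. Other universal conditions can give undecidable logics, already with three variables \cite{mok}, and no algorithm tells the two cases apart \cite{Michaliszyn26}. Weak connectedness falls under neither positive result, and we have not found the decision problem of $\kt$ itself treated in the literature.

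\medskip
We show that $\kt$ and $\ktt$ have the fmp and are \textsc{coNExpTime}-complete. In two dimensions, however, transitivity cannot be dispensed with: $[\kt,\kkk]$, $\kt\times\kkk$, $\ktt\times\sfive$ and many other logics are undecidable. All that is needed from the second component is points with arbitrarily many successors. This leads to a description of all decidable products of $\kt$ or $\ktt$ with a Kripke complete logic. We also treat logics with left commutativity only, which answers in part a question from \cite[Section~5]{Kurucz17}.

Section~\ref{defs} fixes notation and states the results we quote. Section~\ref{results} contains the theorems, Section~\ref{proofs} their proofs, and Section~\ref{disc} some remaining questions.

\section{Bimodal logics, product frames and tilings}\label{defs}

All logics are normal; see \cite{bdv} for background. In a frame $(W,R)$, we say that $x$ \emph{sees} $y$ if $xRy$, and that $x$ and $y$ are \emph{adjacent} if $x=y$, $xRy$ or $yRx$. A frame is \emph{connected} if any two of its points are adjacent. We write $\Box^{\le n}\psi$ for $\bigwedge_{i=0}^n\Box^i\psi$, $\Box^+\psi$ for $\psi\land\Box\psi$, and $\Diamond^+\psi$ for $\psi\lor\Diamond\psi$. In a model over a weakly connected frame, formulas can prescribe the direction of an edge:
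\begin{equation}\label{dir}
\text{if $xRy$, \ $xRz$, \ $y\models\psi$ \ and \ $z\models\Box^+\neg\psi$, \ then $yRz$.}
\end{equation}
A class of frames has \emph{bounded branching} if, for some $n<\omega$, no point in any of its frames has more than $n$ successors.

A relation $R$ is \emph{pseudo-transitive} if $xRyRz$ implies $x=z$ or $xRz$. The logic of such frames is $\pskf$. The logic $\diff$ of the frames $(W,\ne)$ is $\pskf$ plus the symmetry axiom \cite{Segerberg80}, so $\pskf\subseteq\diff\subseteq\sfive$.

Bimodal formulas are interpreted in \emph{$2$-frames} $(W,R_0,R_1)$. The three formulas in \eqref{commut} define, in order, the conditions
\begin{align*}
&\text{(lcom)} && xR_0yR_1z\ \to\ \exists u\ xR_1uR_0z,\\
&\text{(rcom)} && xR_1yR_0z\ \to\ \exists u\ xR_0uR_1z,\\
&\text{(conf)} && xR_1y\land xR_0z\ \to\ \exists u\,(yR_0u\land zR_1u).
\end{align*}
The \emph{fusion} $L_0\oplus L_1$ is the least bimodal logic containing $L_0$ for $\Bh$ and $L_1$ for $\Bv$. Adding only the first formula of \eqref{commut} to it gives $[L_0,L_1]^{\lc}$. Adding only the other two gives the \emph{expanding commutator} $[L_0,L_1]^e$. The formulas in \eqref{commut} are Sahlqvist formulas, and weak connectedness, pseudo-transitivity, reflexivity and symmetry are also definable by such formulas. So all these combinations of $\kt$ or $\ktt$ with $\kkk$, $\pskf$, $\diff$ or $\sfive$ are Kripke complete.

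The \emph{product} $\F\times\G$ of $\F=(W,R)$ and $\G=(V,S)$ is the $2$-frame on $W\times V$ where $R_0$ acts as $R$ on the first coordinate and fixes the second, and $R_1$ acts as $S$ on the second and fixes the first. It satisfies (lcom), (rcom) and (conf). For Kripke complete $L_0$ and $L_1$, $L_0\times L_1$ is the logic of all $\F\times\G$ such that $\F$ is a frame for $L_0$ and $\G$ is a frame for $L_1$.

Let $\hh=(1,0)$ and $\vv=(0,1)$. A \emph{tile system} is a finite set $T$ with relations $M_\hh,M_\vv\subseteq T^2$. If $A$ is a subset of $\mathbb Z^2$ or a torus $\mathbb Z_k^2$, then a \emph{tiling} of $A$ is a map $\tau:A\to T$ such that $(\tau(a),\tau(a+d))\in M_d$ whenever $d\in\{\hh,\vv\}$ and $a,a+d\in A$. By compactness, $T$ tiles $\mathbb Z^2$ iff it tiles arbitrarily large squares. We use the following three results.
\begin{itemize}
\item[(A)] It is undecidable whether a tile system tiles $\mathbb Z^2$. Some tile system tiles $\mathbb Z^2$ but no torus \cite{Berger66}.
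\item[(B)] No decidable set contains all tile systems that tile a torus and none that fail to tile $\mathbb Z^2$ \cite{GK72}.
\item[(C)] The following problem is \textsc{NExpTime}-complete \cite[Section~4]{bfl}. The input is a Boolean formula $B(z_1,\dots,z_k,e_1,e_2,e_3)$, together with three disjoint $n$-tuples $\bar a^1,\bar a^2,\bar a^3$ of variables among the $z_i$, where $n\ge1$. The question is whether $B$ has an \emph{oracle}, that is, a function $f:\{0,1\}^n\to\{0,1\}$ such that $B(\bar z,f(\bar a^1),f(\bar a^2),f(\bar a^3))$ is true for all values of $\bar z$.
\end{itemize}

\section{Results}\label{results}

We begin with one dimension.

\begin{theorem}\label{t:uni}
$\kt$ and $\ktt$ have the finite model property and are \textsc{coNExpTime}-complete.
\end{theorem}

A second dimension changes this, even in the absence of left commutativity.

\begin{theorem}\label{t:undec}
Let $L$ be a bimodal logic and $\mathcal C$ a class of frames of unbounded branching such that
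\begin{itemize}
\item $[\kt,\kkk]^e\subseteq L$, and
\item $\F\times\G$ is a frame for $L$, for every finite reflexive connected $\F$ and every $\G\in\mathcal C$.
\end{itemize}
Then $L$ is undecidable. If the second condition also holds for countable $\F$, and some frame in $\mathcal C$ has a point with infinitely many successors, then $L$ also lacks the fmp.
\end{theorem}

\begin{corollary}\label{c:std}
Let $L_0\in\{\kt,\ktt\}$ and $L_1\in\{\kkk,\mathbf{K4},\mathbf{S4},\sfive,\diff\}$, and suppose that $[L_0,L_1]^e\subseteq L\subseteq L_0\times L_1$. Then $L$ is undecidable and lacks the fmp. Satisfiability in finite frames for $L$ is also undecidable.
\end{corollary}

The last statement is Theorem~\ref{t:undec} applied to the logic of the finite frames for $L$. For $\ktt$ even the lack of the fmp is not covered by \cite{Kurucz17}, whose theorems need either transitivity or the irreflexive frame $(\omega+1,>)$.

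Reading $p$ as $P(x)$ and $\Bv$ as $\forall x$ turns theorems of $[\kt,\kkk]^e$ into theorems of $\mathbf{QK3}$, the least first-order modal logic containing $\kt$. It also turns models over $\F\times(D,D^2)$ into first-order models over $\F$ with constant domain $D$. So we obtain:

\begin{corollary}\label{c:fo}
Let $Q$ be a first-order modal logic that contains $\mathbf{QK3}$ and is valid in all finite reflexive connected frames with finite constant domains. Then the equality-free one-variable fragment of $Q$ is undecidable. This applies to $\mathbf{QK3}$ and $\mathbf{QKT3}$, with or without the Barcan formula.
\end{corollary}

For products, the branching assumption of Theorem~\ref{t:undec} is the exact dividing line.

\begin{theorem}\label{t:dich}
Let $L_0\in\{\kt,\ktt\}$, and let $L_1$ be a Kripke complete unimodal logic. Then $L_0\times L_1$ is decidable if and only if
\begin{itemize}
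\item $L_1$ is decidable, and
\item the class of frames for $L_1$ has bounded branching.
\end{itemize}
\end{theorem}

Finally, we keep the axiom that Theorem~\ref{t:undec} omits and drop the other two.

\begin{theorem}\label{t:lcom}
Let $L$ be a bimodal logic such that
\begin{itemize}
\item $[\kt,\diff]^{\lc}\subseteq L\subseteq\ktt\times\sfive$, or
\item $[\kt,\pskf]^{\lc}\subseteq L\subseteq\ktt\times\diff$.
\end{itemize}
Then $L$ is undecidable.
\end{theorem}

The fusion of two decidable Kripke complete logics is decidable \cite{KW91}. If $R_1$ is symmetric, then (rcom) and (conf) say the same thing. Hence Theorems~\ref{t:uni}, \ref{t:undec} and \ref{t:lcom}, together with Sahlqvist completeness, give:

\begin{corollary}
Let $L_0\in\{\kt,\ktt\}$ and $L_1\in\{\sfive,\diff\}$. Then $L_0\oplus L_1$ is decidable, and its extension by any one or more of the formulas in \eqref{commut} is undecidable.
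\end{corollary}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{t:uni}]
Weakly connected frames are, up to loops, the locally out-semicomplete digraphs of graph theory. Our first lemma is a form of their path-merging property \cite{BJ95}.

\begin{lemma}\label{l:merge}
Let $x_0R\dots Rx_m$ and $y_0R\dots Ry_n$ be paths in a weakly connected frame, with $x_0$ and $y_0$ adjacent. Then $x_m$ equals or sees some $y_j$, or $y_n$ equals or sees some $x_i$.
\end{lemma}

\begin{proof}
We use induction on $m+n$. By symmetry, assume that $x_0$ equals or sees $y_0$. If $m=0$, we are done. Otherwise $x_1$ and $y_0$ are adjacent, and the induction hypothesis applies.
\end{proof}

Hartinger and Milani\v c \cite[Theorem~6]{hm} show that an edge of a finite digraph of this kind can be contracted, the new vertex inheriting the successors of the head of the edge. We contract all edges between points of the same type at once. The sets to be contracted may be infinite, so we have to find suitable points to inherit from.

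\begin{lemma}\label{l:fmp}
If $\varphi$ is satisfiable in a (reflexive) weakly connected frame, then it is satisfiable in such a frame of size $2^{O(|\varphi|^2)}$.
\end{lemma}

\begin{proof}
Let $r\models\varphi$ in a model over a weakly connected frame $(W,R)$. The \emph{type} of a point is the set of subformulas of $\varphi$ true at it. There are at most $N=2^{|\varphi|}$ types. Write $x\preceq y$ if there is a path from $x$ to $y$, possibly of length $0$, all of whose points have the same type. This is a preorder. By Lemma~\ref{l:merge}, if $x\preceq y$ and $x\preceq z$, then $y\preceq z$ or $z\preceq y$. So having a common $\preceq$-upper bound is an equivalence relation. Each of its classes is directed and upward closed under $\preceq$, and its points have a single type.

Say that a point \emph{sees} a class if it sees one of its members. Adjacent points of the same type lie in the same class. So, by weak connectedness, a point sees at most one class of each type, and at most $N$ classes in all. For classes $C$ and $D$, write $C\Rightarrow D$ if there is $c\in C$ such that every $c'\succeq c$ sees $D$.

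\begin{claim}\label{cl:classes}
If distinct classes $C$ and $D$ contain adjacent points $c\in C$ and $d\in D$, then $C\Rightarrow D$ or $D\Rightarrow C$.
\end{claim}

Indeed, otherwise some $c'\succeq c$ does not see $D$ and some $d'\succeq d$ does not see $C$. The paths from $c$ to $c'$ and from $d$ to $d'$ lie in the disjoint sets $C$ and $D$, contrary to Lemma~\ref{l:merge}.

As $C$ is directed, any finitely many classes $D$ with $C\Rightarrow D$ are seen by a single point of $C$. So there are at most $N$ such classes, and we can choose $x_C\in C$ that sees them all. Define a model on the set of classes by giving $C$ the variables true at $x_C$ and putting
\[
CR'D\quad\text{iff}\quad x_C\text{ sees }D.
\]
Then $C\Rightarrow D$ implies $CR'D$. Two distinct $R'$-successors of a class contain adjacent points, so $R'$ is weakly connected by Claim~\ref{cl:classes}. If $R$ is reflexive, so is $R'$. The $R'$-successors of $C$ have the same set of types as the $R$-successors of $x_C$. By induction, a subformula of $\varphi$ therefore holds at $C$ iff it holds at $x_C$. In particular, $\varphi$ holds at the class of $r$.

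Now restrict the model to the classes reachable from that of $r$ in at most $|\varphi|$ steps. This preserves weak connectedness, reflexivity and the truth of $\varphi$, and leaves at most $N^{|\varphi|+1}$ points.
\end{proof}

For the lower bound we reduce problem (C). A binary tree will generate all values of $\bar z$. Its leaves will see \emph{entries}, which store an argument of the oracle in variables $b_1,\dots,b_n$ and its value in $b_{n+1}$. The difficulty is to make entries with the same argument store the same value. To this end each entry starts a path of \emph{probes}, and any entry that it sees is forced to see one of these probes.

We mark the levels of the tree by $\ell_0,\dots,\ell_k$, entries by $g_1,g_2,g_3$, probes by $m_1,\dots,m_{n+1}$, and one auxiliary point by $s$. Let $g=g_1\lor g_2\lor g_3$ and
\[
\cp(\psi,\mu,\chi)=\bigl(\psi\to\Box(\mu\to\chi)\bigr)\land\bigl(\neg\psi\to\Box(\mu\to\neg\chi)\bigr).
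\]
Let $\theta_B=\ell_0\land\Diamond s\land\Box^{\le k+n+2}\theta$, where $\theta$ is the conjunction of
\begin{align}
\label{tree}
&\ell_{i-1}\to\Diamond(\ell_i\land z_i)\land\Diamond(\ell_i\land\neg z_i)\land\bigwedge_{j<i}\cp(z_j,\ell_i,z_j)\qquad(1\le i\le k),\\
\label{leaf}
&\ell_k\to B\land\Diamond g_j\land\cp(e_j,g_j,b_{n+1})\land\bigwedge_{i\le n}\cp(a^j_i,g_j,b_i)\qquad(j=1,2,3),\\
\label{spy}
&\Bigl(s\to\bigwedge_{i\le k}\Box^+\neg\ell_i\Bigr)\land(g\to\Box^+\neg s),\\
\label{top}
&g\to\Diamond m_{n+1}\land\bigwedge_{i\le n+1}\bigl(\neg m_i\land\cp(b_i,m_{n+1},b_i)\bigr),\\
\nonumber
&m_{i+1}\to\bigl(b_i\to\Diamond(m_i\land b_i)\bigr)\land\bigl(\neg b_i\to\Diamond(m_i\land\neg b_i)\bigr)\\
\label{chain}
&\hspace{4.5cm}\land\bigwedge_{j<i}\cp(b_j,m_i,b_j)\qquad(1\le i\le n),\\
\label{test}
&(m_1\to\Box\neg g)\land\Bigl(g\to\bigwedge_{i\le n}\cp(b_i,m_i,\neg b_i)\Bigr).
\end{align}
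This formula is computable from $B$ in polynomial time.

\begin{lemma}\label{l:oracle}
If $\theta_B$ is satisfiable in a weakly connected frame, then $B$ has an oracle.
\end{lemma}

\begin{proof}
Let $r\models\theta_B$, and let $\sigma$ be a successor of $r$ satisfying $s$. By \eqref{tree}, for each value of $\bar z$ there is a path of length $k$ from $r$ whose points satisfy $\ell_0,\dots,\ell_k$ in turn and whose last point, a \emph{leaf}, realises this value. By \eqref{spy} and \eqref{dir}, each point of the path in turn sees $\sigma$. Call the successors of leaves that satisfy $g$ \emph{entries}. By \eqref{spy} and \eqref{dir} again, $\sigma$ sees all entries, so any two entries are adjacent.

Suppose that entries $x$ and $y$ agree on $b_1,\dots,b_n$. We show that they agree on $b_{n+1}$. We may assume $xRy$. By \eqref{top} and \eqref{chain}, there is a path $xRx_{n+1}Rx_nR\dots Rx_1$ such that $x_i$ satisfies $m_i$ and agrees with $x$ on $b_1,\dots,b_i$. By \eqref{top}, $y$ differs from every $x_i$. If $y$ saw none of them, then weak connectedness would give successively $x_{n+1}Ry,\dots,x_1Ry$, contrary to \eqref{test}. So $yRx_i$ for some $i$. If $i\le n$, then $y$ and $x_i$ disagree on $b_i$ by \eqref{test}, which is impossible. Hence $yRx_{n+1}$, and by \eqref{top} the points $y$, $x_{n+1}$ and $x$ agree on $b_{n+1}$.

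Thus the entries define a partial function from $\{0,1\}^n$ to $\{0,1\}$. By \eqref{leaf}, any total extension of it is an oracle.
\end{proof}

\begin{lemma}\label{l:oraclemodel}
If $B$ has an oracle, then $\theta_B$ is satisfiable in a reflexive weakly connected frame.
\end{lemma}

\begin{proof}
Let $f$ be an oracle, and let $F\subseteq\{0,1\}^{n+1}$ consist of the words $af(a)$ for $a\in\{0,1\}^n$. For binary words $u$ and $w$, write $u<w$ if, for some $v$, the word $v0$ is a prefix of $u$ and $v1$ is a prefix of $w$. This relation is transitive, and it linearly orders $F$. Let $u^-$ be $u$ without its last letter, and let
\[
\Lambda(u)=\{v0:\ |v|<n\text{ and }v1\text{ is a prefix of }u\}.
\]
Our frame has a point $\sigma$, \emph{nodes} $\alpha\in\{0,1\}^{\le k}$, \emph{entries} $(w,j)\in F\times\{1,2,3\}$, and \emph{probes} $\pr u$ for the non-empty prefixes $u$ of words in $F$. Every point sees itself, and the other edges are as follows.
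\begin{itemize}
\item A node $\alpha$ sees $\sigma$ and all nodes of length at most $|\alpha|$. If $|\alpha|<k$, it also sees $\alpha0$ and $\alpha1$. If $|\alpha|=k$, it sees for each $j$ the entry $(af(a),j)$, where $a$ is the value of $\bar a^j$ when $\bar z=\alpha$.
\item $\sigma$ sees all entries.
\item An entry $(w,j)$ sees all nodes, the entries $(w',j')$ with $w=w'$ or $w<w'$, the probe $\pr w$, and the probes $\pr v$ with $v\in\Lambda(w)$.
\item A probe $\pr u$ sees all nodes, the entries $(w,j)$ with $u^-<w$, the probe $\pr{u^-}$ if $|u|>1$, and the probes $\pr v$ with $v\in\Lambda(u)$.
\end{itemize}
We make two observations.
\begin{itemize}
\item[(a)] If $u<w$, then the probe $\pr u$ and the entry $(w,j)$ are adjacent. Indeed, either $u^-<w$, or $u=v0$ where $v1$ is a prefix of $w$. In the latter case $|v|<n$, as $F$ cannot contain both $v0$ and $v1$, and so $u\in\Lambda(w)$.
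\item[(b)] If $v,v'\in\Lambda(u)$, then $\pr v$ and $\pr{v'}$ are adjacent. Indeed, if $v\ne v'$, then one is shorter, say $v$, and then $v\in\Lambda(v')$.
\end{itemize}

Now we check weak connectedness. A point is adjacent to its own successors, so loops can be ignored. Nodes are adjacent to all points, and $\sigma$ and the entries are pairwise adjacent. So we need only consider a probe together with another probe or an entry. A common predecessor of such a pair is an entry or a probe.

Consider the successors of an entry $(w,j)$. The probes among them are pairwise adjacent by (b), and because $\pr w$ sees $\pr v$ for $v\in\Lambda(w)$. Let $\pr v$ and $(w',j')$ be successors. Either $v=w=w'$, and then $(w',j')$ sees $\pr v$, or $v<w'$, and then (a) applies.

Consider the successors of a probe $\pr u$. If $v\in\Lambda(u)$, then $v\in\Lambda(u^-)$ or $v^-=u^-$. So $\pr v$ is adjacent to $\pr{u^-}$ whenever the latter exists. Together with (b), this covers pairs of probes. If $\pr u$ sees $(w,j)$, then $u^-<w$, and also $v<u<w$ for all $v\in\Lambda(u)$. So (a) covers the remaining pairs.

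It remains to define the valuation. The point $\sigma$ satisfies $s$. A node $\alpha$ satisfies $\ell_{|\alpha|}$ and stores $\alpha$ in $z_1,\dots,z_{|\alpha|}$; if $|\alpha|=k$, it stores $f(\bar a^j)$ in $e_j$. An entry $(w,j)$ satisfies $g_j$ and stores $w$ in $b_1,\dots,b_{n+1}$. A probe $\pr u$ satisfies $m_{|u|}$ and stores $u$ in $b_1,\dots,b_{|u|}$. All other variables are false.

Formulas \eqref{tree}--\eqref{spy} hold everywhere by construction. Formula \eqref{top} holds because $\pr w$ is the only $m_{n+1}$-successor of $(w,j)$. For \eqref{chain}, let $|u|=i+1$. The $m_i$-successors of $\pr u$ are $\pr{u^-}$ and at most one other probe, whose word differs from $u^-$ in the last letter only. For \eqref{test}, a probe of length $1$ sees no entry, and a word of length $i$ in $\Lambda(w)$ differs from $w$ in the $i$th letter. So $\theta_B$ holds at the empty node.
\end{proof}

Lemma~\ref{l:fmp} gives the fmp and puts satisfiability in \textsc{NExpTime}, for both logics. Hardness comes from (C) and Lemmas~\ref{l:oracle} and~\ref{l:oraclemodel}.
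\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:undec}]
We place a whole grid in the first dimension, and use the second dimension only to close its squares, one at a time. Without transitivity, we first have to keep the grid within bounded distance of the root. We adapt the spy-point technique of hybrid logic \cite{BS95}. Having no nominals, we use three kinds of spies, which hand grid points on to each other cyclically.

Fix a tile system $T$. For $c=(c_1,c_2)\in\mathbb Z_3^2$, let $|c|=c_1+c_2\in\mathbb Z_3$. We use variables $p_c$ for $c\in\mathbb Z_3^2$ (\emph{colours}), $s_i$ for $i\in\mathbb Z_3$, and $t$ for $t\in T$. Call these variables \emph{rigid}. We also use one further variable $u$. Let $\cell=\bigvee_cp_c$ and, for $d\in\{\hh,\vv\}$,
\[
\Diamond_d\psi=\bigvee_c\bigl(p_c\land\Dh(p_{c+d}\land\psi)\bigr),\qquad \Box_d\psi=\neg\Diamond_d\neg\psi.
\]
In any model, these are the modalities of the relation
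\[
xR_dy\quad\text{iff}\quad xR_0y\text{ and, for some $c$, }x\models p_c\text{ and }y\models p_{c+d}.
\]
Let $\beta_T$ be the conjunction of the following formulas, for all values of the indices:
\begin{align}
\label{unique}
&\neg(p_c\land p_{c'})\quad(c\ne c'),\qquad\neg(t\land t')\quad(t\ne t'),\\
\label{spies}
&s_{i+1}\to\Bh^+\neg s_i,\qquad s_{|c|+1}\to\Bh^+\neg p_c,\qquad p_c\to\Bh^+\neg s_{|c|},\\
\label{tiles}
&\cell\to\Diamond_d\top\land\bigvee T,\qquad t\to\Box_d\bigvee\{t':(t,t')\in M_d\}.
\end{align}
Let
\[
\gamma_T=\bigwedge_i\Dh s_i\land\Dh(s_0\land\Dh p_{(0,0)})\land\Bh^{\le3}\beta_T.
\]
For a point $r$ of a model, let $X_r$ be the set of points $x$ such that, for some $c$ and $y$, we have $rR_0yR_0x$, $y\models s_{|c|}$ and $x\models p_c$.

\begin{lemma}\label{l:spy}
If $R_0$ is weakly connected and $r\models\gamma_T$, then $X_r$ is non-empty and closed under $R_\hh$- and $R_\vv$-successors.
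\end{lemma}

\begin{proof}
The conjunct $\Dh(s_0\land\Dh p_{(0,0)})$ gives $X_r\ne\emptyset$. Let $c$ and $y$ witness $x\in X_r$, and let $xR_dx'$. By \eqref{unique}, $x'\models p_{c+d}$, and $|c+d|=|c|+1$. Choose $y'$ with $rR_0y'$ and $y'\models s_{|c|+1}$. We apply \eqref{dir} three times, using the three formulas of \eqref{spies} in order. As $r$ sees $y$ and $y'$, we have $yR_0y'$. As $y$ sees $x$ and $y'$, we have $xR_0y'$. As $x$ sees $y'$ and $x'$, we have $y'R_0x'$. So $x'\in X_r$.
\end{proof}

Squares are closed by the formula
\[
\kappa=\Box_\vv u\land\bigwedge_c\bigl(p_c\to\Box_\vv\Bh^+\neg p_{c+\hh}\bigr).
\]

\begin{lemma}\label{l:square}
Let $R_0$ be weakly connected, $xR_\hh yR_\vv w$ and $xR_\vv z$, where $x$ and $y$ each have just one colour. If $x\models\kappa$ and $w\models\Bh^+\neg u$, then $zR_\hh w$.
\end{lemma}

\begin{proof}
Let $x\models p_c$. Then $y\models p_{c+\hh}$ and $z\models u\land\Bh^+\neg p_{c+\hh}$, so $yR_0z$ by \eqref{dir}. Now $y$ sees both $z$ and $w$, and \eqref{dir} gives $zR_0w$. Finally, $z\models p_{c+\vv}$ and $w\models p_{c+\vv+\hh}$.
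\end{proof}

Let $\rho_T$ be the conjunction of $(p\to\Bv p)\land(\neg p\to\Bv\neg p)$ over all rigid variables $p$, and let
\[
\varphi_T=\gamma_T\land\Bh^{\le3}\Bigl(\rho_T\land\bigl(\cell\to\Dv(\kappa\land\Box_\hh\Box_\vv\Bh^+\neg u)\bigr)\Bigr).
\]

\begin{lemma}\label{l:sound}
Suppose that $\varphi_T$ is satisfiable in a $2$-frame with weakly connected $R_0$, (rcom) and (conf). Then $T$ tiles $\mathbb Z^2$. If the frame is finite, then $T$ tiles a torus.
\end{lemma}

\begin{proof}
Let $r\models\varphi_T$ and $X=X_r$. By Lemma~\ref{l:spy}, \eqref{unique} and \eqref{tiles}, every point of $X$ has exactly one colour and one tile, and has $R_\hh$- and $R_\vv$-successors, all of which lie in $X$. Let $\sim$ be the largest bisimulation of $(W,R_\hh,R_\vv)$ with itself that respects the tile variables. It is an equivalence relation.

\begin{claim}\label{cl:bisim}
$Z=\{(x,x'):x\in X,\ xR_1x'\}$ is such a bisimulation.
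\end{claim}

Let $xZx'$. By $\rho_T$, $Z$-related points agree on the rigid variables. If $xR_dy$, then $y\in X$, and (conf) gives $y'$ with $x'R_0y'$ and $yZy'$. As colours agree, $x'R_dy'$. Conversely, if $x'R_dy'$, then (rcom) gives $y$ with $xR_0yR_1y'$. The point $y$ is three $R_0$-steps from $r$, so it satisfies $\rho_T$ and has the same colours as $y'$. Hence $xR_dy$, and so $y\in X$ and $yZy'$.

\begin{claim}\label{cl:grid}
If $x\in X$, $xR_\hh yR_\vv w$ and $xR_\vv z$, then $zR_\hh w_1$ for some $w_1\sim w$.
\end{claim}

Choose $x'$ with $xR_1x'$ and $x'\models\kappa\land\Box_\hh\Box_\vv\Bh^+\neg u$. By Claim~\ref{cl:bisim}, there are $y',w',z'$ with $yZy'$, $wZw'$, $zZz'$, $x'R_\hh y'R_\vv w'$ and $x'R_\vv z'$. The points $x'$ and $y'$ have just one colour each, since $x$ and $y$ do. So $z'R_\hh w'$ by Lemma~\ref{l:square}. By Claim~\ref{cl:bisim} again, there is $w_1$ with $zR_\hh w_1Zw'$. Then $w_1\sim w'\sim w$, which proves the claim.

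Choose functions $H,V:X\to X$ with $xR_\hh H(x)$ and $xR_\vv V(x)$, and a point $x_0\in X$. Put $x_{m,n}=V^n(H^m(x_0))$, so that $x_{m,n}R_\vv x_{m,n+1}$. We show by induction on $n$ that
\begin{equation}\label{rows}
\text{for every $m$ there is $y$ with }x_{m,n}R_\hh y\sim x_{m+1,n}.
\end{equation}
This is clear for $n=0$. Given such a $y$ for $n$, bisimilarity provides $w$ with $yR_\vv w\sim x_{m+1,n+1}$. Claim~\ref{cl:grid}, with $x=x_{m,n}$ and $z=x_{m,n+1}$, then gives \eqref{rows} for $n+1$.

By \eqref{tiles} and \eqref{rows}, assigning the tile of $x_{m,n}$ to $(m,n)$ tiles the quadrant. Hence $T$ tiles $\mathbb Z^2$. If $X$ is finite, then $H^{2k}=H^k$ and $V^{2k}=V^k$ for some $k\ge1$. So $x_{m+k,n}=x_{m,n}=x_{m,n+k}$ for all $m,n\ge k$, and $T$ tiles $\mathbb Z_k^2$.
\end{proof}

For the converse, let $A$ be $\mathbb Z^2$ or a torus $\mathbb Z_{3k}^2$. For $a\in A$, let $\bar a\in\mathbb Z_3^2$ be its residue. The frame $\F_A$ has the points of $A$ and four more points $r,\sigma_0,\sigma_1,\sigma_2$. Its relation contains all ordered pairs \emph{except} the following, where $a,b\in A$, $i\in\mathbb Z_3$ and $d\in\{\hh,\vv\}$:
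\begin{itemize}
\item[(i)] $(\sigma_{i+1},\sigma_i)$, \ $(\sigma_{|\bar a|+1},a)$ \ and \ $(a,\sigma_{|\bar a|})$;
\item[(ii)] $(a,b)$, where $\bar b=\bar a+d$ and $b\ne a+d$;
\item[(iii)] $(a+d,a)$;
\item[(iv)] $(a,b)$, where $\bar b=\bar a+\hh-\vv$.
\end{itemize}
The six elements $\pm\hh$, $\pm\vv$, $\pm(\hh-\vv)$ of $\mathbb Z_3^2$ are distinct and non-zero, and the reverse of a pair in (iii) is not in (ii). Nor does (i) contain a pair together with its reverse. So no pair is omitted in both directions, and $\F_A$ is reflexive and connected.

\begin{lemma}\label{l:model}
Suppose that $T$ tiles $A$, and that some point $o$ of $\G$ has pairwise distinct successors $o_a$, for $a\in A$. Then $\varphi_T$ is satisfiable in $\F_A\times\G$.
\end{lemma}

\begin{proof}
Let $\tau$ be a tiling of $A$. For all $y$ in $\G$, make $s_i$ true at $(\sigma_i,y)$, and make $p_{\bar a}$ and $\tau(a)$ true at $(a,y)$. Make $u$ true at the points $(a,o_{a+\hh})$. Variables are false elsewhere.

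By (ii), the only $R_d$-successor of $(a,y)$ is $(a+d,y)$. Together with (i), this shows that $\beta_T$ holds everywhere. So does $\rho_T$, and $(r,y)\models\gamma_T$ for all $y$.

Now fix $a\in A$, and consider the copy of $\F_A$ with second coordinate $o_{a+\hh+\vv}$. In it, $u$ holds at $a+\vv$ only. By (iv), $a+\vv$ satisfies $\Bh^+\neg p_{\bar a+\hh}$. By (iii), $a+\hh+\vv$ satisfies $\Bh^+\neg u$. Therefore, for all $a\in A$,
\begin{equation}\label{marks}
(a,o_{a+\hh+\vv})\models\kappa\qquad\text{and}\qquad(a,o_a)\models\Bh^+\neg u.
\end{equation}
It follows that $(r,o)\models\varphi_T$.
\end{proof}

Let $L$ be as in the theorem. If $T$ does not tile $\mathbb Z^2$, then $\neg\varphi_T\in[\kt,\kkk]^e\subseteq L$, by Lemma~\ref{l:sound} and Kripke completeness of $[\kt,\kkk]^e$. If $T$ tiles $\mathbb Z_k^2$, then it tiles $\mathbb Z_{3k}^2$, and $\neg\varphi_T\notin L$ by Lemma~\ref{l:model} and unbounded branching. So $L$ is undecidable by (B).

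For the last statement, use (A) to choose $T$ that tiles $\mathbb Z^2$ but no torus. Then $\neg\varphi_T\notin L$ by Lemma~\ref{l:model} with $A=\mathbb Z^2$. By Lemma~\ref{l:sound}, however, $\neg\varphi_T$ is valid in every finite frame for $L$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:dich}]
A formula in the language of $L_1$ belongs to $L_0\times L_1$ iff it belongs to $L_1$. This and Theorem~\ref{t:undec} show that both conditions are necessary.

For sufficiency we use the familiar reduction for products with a logic of bounded branching (cf.\ the treatment of $\mathbf{Alt}$ in \cite{gkwz03}), together with Jankov--Fine formulas. Let $n$ bound the branching of the frames for $L_1$. Given $\varphi$, let $m\ge1$ bound the nesting depth of $\Bv$ and $\Dv$ in it. For a finite frame $\HH=(U,S)$ and $o\in U$, let
\[
\eta_{\HH,o}=p_o\land\Box^{\le m}\bigwedge_{y\ne y'}\neg(p_y\land p_{y'})\land\Box^{\le m-1}\bigwedge_{y\in U}\Bigl(p_y\to\bigwedge_{ySy'}\Diamond p_{y'}\land\Box\bigvee_{ySy'}p_{y'}\Bigr).
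\]
We claim that $\varphi$ is $L_0\times L_1$-satisfiable iff there are $\HH$ and $o$ with $|U|\le1+n+\dots+n^m$ such that
\begin{itemize}
\item[(c)] $\eta_{\HH,o}$ is $L_1$-satisfiable, and
\item[(d)] $\varphi$ is satisfiable at a point $(x,o)$ of $\F\times\HH$, for some frame $\F$ for $L_0$.
\end{itemize}
If $\varphi$ holds at $(x,o)$ in a product $\F\times\G$ of frames for $L_0$ and $L_1$, let $\HH$ be the restriction of $\G$ to the points within $m$ steps of $o$. Then (d) holds, and so does (c), by making $p_y$ true at $y$ only.

Conversely, let $\eta_{\HH,o}$ hold at a point $o'$ of a frame $\G$ for $L_1$. Each $z$ within $m$ steps of $o'$ satisfies $p_y$ for a unique $y=\pi(z)$. If $z$ is within $m-1$ steps, then $\pi$ maps the successors of $z$ onto those of $\pi(z)$. Pull the valuation given by (d) back along $\pi$. By induction on formulas, if $z$ is within $i$ steps of $o'$, then $(x',z)$ and $(x',\pi(z))$ agree on formulas of $\Bv$-depth at most $m-i$, for all $x'$ in $\F$. So $\varphi$ holds at $(x,o')$ in $\F\times\G$.

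Up to isomorphism there are finitely many $(\HH,o)$ to try, and (c) is decidable by assumption. For (d), define unimodal formulas $\psi^y$, for $y\in U$, as follows: $p^y$ is a fresh variable, the translation commutes with the Booleans and with $\Bh$, and $(\Bv\psi)^y=\bigwedge_{ySy'}\psi^{y'}$. Then (d) holds iff $\varphi^o$ is $L_0$-satisfiable, which is decidable by Theorem~\ref{t:uni}.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t:lcom}]
We keep the notation of the proof of Theorem~\ref{t:undec}. With (lcom), $R_0$-paths can only be copied backwards, so we now close each square starting from its last corner. We mark this corner by a new variable $q$. Let $\delta$ be the conjunction of
\begin{align}
\label{corner}
&(\Diamond_\hh\Diamond_\vv q\to\kappa)\land(q\to\Bh^+\neg u),\\
\label{supply}
&\cell\to\Dv^+q\land\Dv^+\Diamond_\hh u\land\Dv^+\Diamond_\vv u.
\end{align}
Let $\psi_T=\Bv^+\bigl(\gamma_T\land\Bh^{\le2}(\rho_T\land\delta)\bigr)$. Let $\psi_T^\bullet$ be the result of adding to $\delta$ the conjunct
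\begin{equation}\label{back}
u\to\Bv(\neg u\land\Dv u).
\end{equation}
This way of forcing return edges in a pseudo-transitive relation is taken from the proof of \cite[Theorem~3]{Kurucz17}.

\begin{lemma}\label{l:lsound}
Consider a $2$-frame with weakly connected $R_0$, pseudo-transitive $R_1$ and (lcom). Suppose that $\psi_T^\bullet$ is satisfiable in it, or that $R_1$ is symmetric and $\psi_T$ is satisfiable in it. Then $T$ tiles $\mathbb Z^2$.
\end{lemma}

\begin{proof}
Let the formula hold at $r$. The reflexive closure $S$ of $R_1$ is a preorder, and (lcom) holds with $S$ in place of $R_1$. Put $X=\bigcup_{rSr'}X_{r'}$. The points of $X$ satisfy $\cell$, $\beta_T$, $\rho_T$ and $\delta$. By Lemma~\ref{l:spy}, $X$ is non-empty and closed under $R_\hh$ and $R_\vv$.

It is also closed under $S$. Indeed, let $r'R_0yR_0x$ witness $x\in X_{r'}$, and let $xSx'$. Two applications of (lcom) give $r''R_0y'R_0x'$ with $r'Sr''$ and $ySy'$. Then $rSr''$, and $x'\in X_{r''}$ because $\rho_T$ holds at $x$ and $y$.

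Let $Y$ be the set of those $x\in X$ for which $xSy$ always implies $ySx$. Then $Y$ is closed under $S$, and $S$ is an equivalence relation on $Y$. Moreover,
\begin{equation}\label{final}
\text{every point of $X$ that satisfies $u$ belongs to $Y$.}
\end{equation}
This is trivial if $R_1$ is symmetric. In the other case, let $x\in X$, $x\models u$ and $xR_1y$. By \eqref{back}, $yR_1z$ for some $z\models u$, and $xR_1z$ fails. So $z=x$ by pseudo-transitivity.

For $S$-classes $C,D\subseteq Y$, write $C\to_dD$ if $xR_dy$ for some $x\in C$ and $y\in D$. By (lcom) and $\rho_T$, \emph{every} point of $D$ then has an $R_d$-predecessor in $C$. All points of a class have the same tile, and the tiles of $C$ and $D$ are $M_d$-related whenever $C\to_dD$. By \eqref{supply} and \eqref{final}, $Y$ is non-empty and every class has a $\to_\hh$-successor and a $\to_\vv$-successor.

\begin{claim}\label{cl:swap}
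If $C\to_\hh D\to_\vv E$, then $C\to_\vv D'\to_\hh E$ for some class $D'$.
\end{claim}

By \eqref{supply}, some $w\in E$ satisfies $q$. Going backwards, we find $y\in D$ and $x\in C$ with $xR_\hh yR_\vv w$. By \eqref{corner}, $x\models\kappa$ and $w\models\Bh^+\neg u$. By \eqref{tiles}, there is $z$ with $xR_\vv z$. Then $z\models u$, so $z\in Y$ by \eqref{final}, and $zR_\hh w$ by Lemma~\ref{l:square}. The class of $z$ is as required.

Given $n$, choose a path
\[
C_{0,0}\to_\hh\dots\to_\hh C_{n,0}\to_\vv\dots\to_\vv C_{n,n}.
\]
From $C_{i,j}\to_\hh C_{i+1,j}\to_\vv C_{i+1,j+1}$, Claim~\ref{cl:swap} produces $C_{i,j+1}$. Working upwards row by row, and from right to left in each row, we fill the whole square. So $T$ tiles arbitrarily large squares.
\end{proof}

\begin{lemma}\label{l:lmodel}
If $T$ tiles $A=\mathbb Z^2$, then $\psi_T$ is satisfiable in $\F_A\times(A,A^2)$, and $\psi_T^\bullet$ is satisfiable in $\F_A\times(A,\ne)$.
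\end{lemma}

\begin{proof}
Use the valuation from the proof of Lemma~\ref{l:model} with $o_a=a$, and make $q$ true exactly at the points $(a,a)$. As there, $\rho_T$ holds everywhere, $\gamma_T$ holds at all $(r,b)$, and \eqref{marks} holds, since none of this depends on the relation of the second frame. The formula $\Diamond_\hh\Diamond_\vv q$ holds only at the points $(a,a+\hh+\vv)$, so \eqref{corner} follows from \eqref{marks}. For \eqref{supply}, note that $(a,a)\models q$ and $(a,a+d+\hh)\models\Diamond_du$. Finally, for each $a\in A$ there is exactly one $b$ with $(a,b)\models u$. So \eqref{back} holds when the second frame is $(A,\ne)$.
\end{proof}

The lower ends of both intervals in the theorem are Kripke complete. By Lemmas~\ref{l:lsound} and~\ref{l:lmodel}, $T$ therefore tiles $\mathbb Z^2$ iff $\neg\psi_T\notin L$ in the first case, and iff $\neg\psi_T^\bullet\notin L$ in the second. It remains to apply (A).
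\end{proof}

\section{Discussion and open problems}\label{disc}

(I) The frames $\F_A$ are reflexive and connected, so transitivity is the only property of a linear preorder that they lack. This one property separates the decidable $\sft\times\sfive$ from the undecidable $\ktt\times\sfive$. Our reductions say nothing about transitive first components. In particular, Kurucz \cite[Section~5]{Kurucz17} asks whether all logics covered by her Theorem~3 are undecidable. Theorem~\ref{t:lcom} confirms this for $[\kt,\pskf]^{\lc}$ and $[\kt,\diff]^{\lc}$, the two logics in her corollary to that theorem. It does not settle the case of $[\kft,\diff]^{\lc}$.

\smallskip
(II) For the second component $\kkk$, our proof uses both (rcom) and (conf). Is $[\kt,\kkk]^{\lc}$ decidable? What happens with (rcom) alone, or with (conf) alone?

\smallskip
(III) The undecidability half of Theorem~\ref{t:dich} holds for commutators as well when branching is unbounded, but the decision procedure works with product frames only. Is $[\kt,L]$ decidable when $L$ is the logic of all frames in which each point has at most two successors?

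\smallskip
(IV) Weak connectedness says that no point has two non-adjacent successors. Lemma~\ref{l:merge} fails if we only forbid three pairwise non-adjacent successors. Is the unimodal logic of this larger class of frames decidable?

\end{document}
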